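# PPT entangled states of minimal birank have private key

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some bound-entangled states yield a private key and others do not. We prove that those of lowest rank always do. Precisely, let $\rho$ be a finite-dimensional entangled state with positive partial transpose (PPT), and let $n$ be its larger local rank. Both $\rho$ and its partial transpose have rank at least $n+1$. If both ranks equal $n+1$, then single-copy measurements and two-way public discussion give key at a positive rate. This covers Horodecki's original $2\times4$ states and all two-qutrit states built from unextendible product bases. Hence one party needs only a qubit, and PPT states with key exist in every dimension in which PPT entanglement exists. With known results it also follows that every entangled state of rank at most four has key. Classically, when Eve's symbol is a function of Alice's and Bob's, we determine exactly when key can be distilled without noisy processing. We give a $2\times4$ distribution that needs both noisy processing and two-way discussion.

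## I. Introduction

Alice and Bob share many copies of a state $\rho$ whose purification is held by Eve. By local operations and public discussion they may try to distill EPR pairs, or only a private classical key. We write $K(\rho)$ for the best key rate. A state whose partial transpose $\rho^\Gamma$ is positive yields no EPR pairs [1]. It can nevertheless have $K(\rho)>0$ [2].

Entanglement alone does not guarantee this, since entangled states with $K(\rho)=0$ have recently been found [3, 4]. So we need to ask which bound-entangled states are private. The known answers concern particular families. The first have separate key and shield systems, which requires dimensions at least $4\times4$ [2, 5]. Ozols, Smith and Smolin reached $3\times3$ by lifting a numerically optimized classical distribution to a quantum state [6]. Pauwels, Gisin and Renner recently added a one-parameter family of two-qutrit states [7].

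These results leave the smallest case open. PPT states in $2\times2$ and $2\times3$ are separable [8], while PPT entanglement exists in $2\times4$ [9]. To our knowledge, no PPT state with a qubit on one side was known to have key.

We settle this case by proving a statement about all dimensions. The *local ranks* of $\rho$ are the ranks of its two marginals, and its *birank* is $(\operatorname{rank}\rho,\operatorname{rank}\rho^\Gamma)$. Let $n$ be the larger local rank. A PPT state has rank at least $n$ [10], and is separable if its rank is $n$ [11]. The same applies to $\rho^\Gamma$. We therefore say that a PPT entangled state has *minimal birank* if its birank is $(n+1,n+1)$. We show that every such state has key (Table I). In particular, the $3\times3$ state of [6] is private simply because it is entangled and has rank four.

| PPT state with larger local rank $n$ | Entanglement | Key |
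|---|---|---|
| rank $n$ | never [11] | never |
| birank $(n+1,n+1)$ | sometimes [9, 12] | **exactly when entangled** |
| unrestricted rank | sometimes | can vanish despite entanglement [3] |

*Table I. Entanglement and key of PPT states. The bold entry is Theorem 1.*

There is a classical counterpart. Ozols, Smith and Smolin showed that some distributions yield key only if the parties process their data noisily. Their argument passes through quantum mechanics, and they remark that they know no classical proof. We give one, in the form of an exact criterion.

Our protocols end with Maurer's repetition code [13]. The fidelity condition that we use for it is a version of that of Tan, Lim and Renner [14]. For a classical eavesdropper a sharper condition is known [15], and it is the one used in [7]. Splitting off product states to lower the rank comes from [11, 16]. Our first example is a locally filtered mixture of Dicke states, whose separability is known to be a moment problem [17]. The new ingredients are the measurements that feed the repetition code, and the proof that they exist for every state of minimal birank.

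## II. Construction

All spaces are finite-dimensional, and states need not be normalized. Write $\rho=\Psi^\dagger\Psi$, where $\Psi:\mathcal A\otimes\mathcal B\to\mathcal E$ is onto, so that $\dim\mathcal E=\operatorname{rank}\rho$. We abbreviate
$$
ab:=\Psi(a\otimes b),\qquad \sigma(X):=\Psi X\Psi^\dagger,\qquad \langle X\rangle:=\operatorname{Tr}\rho X=\operatorname{Tr}\sigma(X).
$$
If Alice and Bob obtain outcomes with effects $x$ and $y$, Eve's unnormalized state is $\sigma(x\otimes y)$, up to a fixed transposition that does not affect fidelities.

Take positive semidefinite operators $x_0,x_1$ on $\mathcal A$ and $y_0,y_1$ on $\mathcal B$. Put $p_{ij}=\langle x_i\otimes y_j\rangle$ and assume $p_{00}p_{11}>0$. Let $F=\|\sqrt{\hat\sigma_0}\sqrt{\hat\sigma_1}\|_1$, where $\hat\sigma_i=\sigma(x_i\otimes y_i)/p_{ii}$. We say that $\rho$ *passes the test* if, for some such operators,
$$
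p_{01}\,p_{10}<F^4\,p_{00}\,p_{11}. \tag{1}
$$

**Lemma 1.** *If $\rho$ passes the test, then single-copy local measurements followed by two-way public discussion give key at a positive rate.*

The proof is in Appendix A. We use two ways of passing the test.

### Sharing a factor

Let $A\in\{0,1\}$, $B\in\{0,1,2,3\}$ and $E=A+B$, with
$$
P_{AB}=\frac1{13}\begin{pmatrix}1&1&1&2\\1&1&2&4\end{pmatrix}. \tag{2}
$$
Thus $p(a,b)=m_{a+b}/13$, where $m=(1,1,1,2,4)$. This distribution is *unambiguous* in the sense of [6]: any two of the symbols determine the third. Let $\rho$ be the $2\times4$ state obtained by tracing out Eve from $\sum_{a,b}\sqrt{p(a,b)}\,|a,b,a+b\rangle$. Then $13\rho^\Gamma$ is a direct sum of two positive numbers and the blocks
$$
\begin{pmatrix}m_b&m_{b+1}\\ m_{b+1}&m_{b+2}\end{pmatrix},\qquad b=0,1,2 .
$$
These blocks are positive semidefinite, so $\rho$ is PPT.

Encode a diagonal operator as a polynomial in $t$ whose coefficients are its diagonal entries. Eve sees only $a+b$, so her state depends only on the product of Alice's and Bob's polynomials. Let $h=12-3t+2t^2$ and choose
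$$
x_0=3+2t,\quad x_1=4+t,\quad y_0=x_1h=48+5t^2+2t^3,\quad y_1=x_0h=36+15t+4t^3 .
$$
Since $x_0y_0=x_1y_1$, we have $F=1$. From (2),
$$
13\,(p_{00},p_{11},p_{01},p_{10})=(303,\ 303,\ 311,\ 294).
$$
As $311\cdot294=91434<91809=303^2$, the state passes the test.

The example works because the shared factor $h$ has a negative coefficient. It is not an effect, but it becomes one after multiplication by either of Alice's effects, as in Pólya's theorem on positive polynomials.

### Perturbing a tight cross

Given vectors $a_0,a_1\in\mathcal A$ and $b_0,b_1\in\mathcal B$ and a $2\times2$ matrix $f$, put
$$
f_A=\sum_{i,k}f_{ik}|a_i\rangle\langle a_k|,\qquad f_B=\sum_{i,k}f_{ik}|b_i\rangle\langle b_k| .
$$
These four vectors and a nonzero Hermitian $2\times2$ matrix $\ell$ form a *tight cross* if
$$
a_0b_1=a_1b_0\ne0\qquad\text{and}\qquad\langle\ell_A\otimes g_B\rangle=0\ \text{ for all } g. \tag{3}
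$$
This is a basis-free generalization of the rank-one crosses in the diagrams of [6]. The first condition says that $a_ib_j$ depends only on $i+j$, so
$$
\sigma(f_A\otimes g_B)=\sigma(g_A\otimes f_B). \tag{4}
$$

A tight cross provides measurements for which (1) is an equality. They leave Eve with a large background state on $\mathcal E_0=\operatorname{span}\{a_ib_j\}$. To first order, this background hides every perturbation except its compression to $\mathcal E_0^\perp$.

**Lemma 2.** *Suppose $\rho$ has a tight cross, and let $\Pi$ project onto $\mathcal E_0^\perp$. Suppose that a positive definite $2\times2$ matrix $f$ and Hermitian operators $x$ on $\mathcal A$ and $y$ on $\mathcal B$ satisfy*
$$
\Pi\,\sigma(x\otimes f_B-f_A\otimes y)\,\Pi=0
\qquad\text{and}\qquad
\langle x\otimes\ell_B+\ell_A\otimes y\rangle\neq0. \tag{5}
$$
*Then $\rho$ passes the test.*

Appendix A proves this and applies it directly to Horodecki's states.

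## III. Results

At minimal birank these two constructions always suffice.

**Theorem 1.** *Let $\rho$ be a finite-dimensional PPT entangled state with larger local rank $n$, and suppose that*
$$
\operatorname{rank}\rho=\operatorname{rank}\rho^\Gamma=n+1 .
$$
*Then $\rho$ passes the test. Hence $K>0$ for $\rho$ and for every state sufficiently close to it.*

*Proof sketch.* Suppose that $\rho$ fails the test. After splitting off product states and restricting Alice to a generic qubit, the map $(a,b)\mapsto ab$ becomes multiplication of polynomials in one complex variable. The low rank of $\rho^\Gamma$ forces a tight cross to exist. Since both constructions fail at this cross, the restricted state is a sum of $n+1$ product states, one for each of $n+1$ points on the Riemann sphere.

Any three of these points give a new tight cross. Lemma 2 then extends the product decomposition to all of Alice's space, so $\rho$ is separable. A separate argument covers the case where the points lie on one circle. The claim about nearby states holds because both sides of (1) are continuous in $\rho$. The complete proof is in Appendices B–D. ∎

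**Corollary 2.**

1. *Horodecki's $2\times4$ states [9], for all values $0<b<1$ of their parameter, have positive key rate. So do all two-qutrit states built from unextendible product bases [12].*
2. *For $d_A,d_B\ge2$, PPT states with positive key rate exist in $d_A\times d_B$ if and only if $d_Ad_B\ge8$. When they exist, they form a set of positive volume.*
3. *Every finite-dimensional bipartite entangled state of rank at most four has positive key rate.*

*Proof.* The states in item 1 are PPT and entangled, with biranks $(5,5)$ and $(4,4)$ respectively.

For item 2, PPT states with $d_Ad_B\le6$ are separable [8]. Every larger system contains $2\times4$, $4\times2$ or $3\times3$. Embed a state from item 1 and add a little white noise. The result is an interior point of the PPT set that still passes the test.

For item 3, a state of rank at most four that is not PPT has distillable entanglement [18]. A PPT entangled state of rank at most four is a $3\times3$ state of rank four [8, 10, 11]. Invertible local operators turn it into a state built from an unextendible product basis [19], so its birank is $(4,4)$. ∎

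## IV. Implications for classical key agreement

For a distribution $P$ of $(A,B,E)$, let $K(P)$ be the usual two-way key rate. Let $K_{\rm PD}(P)$ be the rate achieved by public discussion followed by error correction and privacy amplification, with no noisy processing. As in the appendix of [6], this is the supremum of
$$
\tfrac1N\bigl[H(A^N|E^NM)-H(A^N|B^NM)\bigr]
$$
over $N$, over public discussions with transcript $M$, and over exchanging the roles of Alice and Bob.

**Theorem 3.** *Let $P$ have finite alphabets and let $E=e(A,B)$ be a function of $A$ and $B$. Then $K_{\rm PD}(P)=0$ if and only if*
$$
p(a,b)\,p(a',b')\le p(a,b')\,p(a',b) \tag{6}
$$
*for all $(a,b)$ and $(a',b')$ in the support with $e(a,b)=e(a',b')$.*

*Proof sketch.* Under (6), Eve guesses Alice's symbol correctly whenever Bob's best guess is correct. Condition (6) survives taking copies and public discussion, so any error correction that works for Bob also works for Eve. If (6) fails, a repetition code gives key. See Appendix E. ∎

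The PT-invariant distributions of [6] satisfy (6) with equality. Theorem 3 thus proves classically that they need noisy processing. They do not need two-way discussion, whereas our example does.

**Corollary 4.** *The distribution (2) has $K(P)>0$. It has $K_{\rm PD}(P)=0$, and its one-way key rate is zero in both directions, even with noisy processing. No unambiguous distribution with alphabets of size $2\times2$ or $2\times3$ has $K_{\rm PD}(P)=0<K(P)$.*

## V. Conclusions

At minimal birank, a PPT state has key exactly when it is entangled. The oldest examples of bound entanglement, which were not designed for cryptography, are therefore private. The smallest system that holds private bound entanglement consists of a qubit and a four-level system.

The result has three limits. First, it gives positivity but no useful bound on the rate. Second, the protocols use two-way discussion, so they do not decide whether a PPT channel with a qubit input can have positive private capacity. Third, the theorem assumes that both ranks are minimal. Some restriction is necessary by [3], but ours is not the last word, since the state built from (2) has birank $(5,6)$. We do not know whether every entangled state with a qubit on one side has key.

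## Appendix A: Passing the test

**Proof of Lemma 1.** Rescale so that $x_0+x_1\le I$ and $y_0+y_1\le I$, which does not affect (1). Each party measures every copy, with a third outcome for failure. In a block of $2k$ copies, a party announces acceptance if its outcome string is $(01)^k$ or $(10)^k$. Which string occurred defines a bit, $X$ for Alice and $Y$ for Bob.

Condition on both accepting, and put $\theta=p_{01}p_{10}/(p_{00}p_{11})$. The bits differ with probability $\eta\le\theta^k$. Given that they agree, they are uniform, and Eve's two states have fidelity $F^{2k}$. Replacing these states by purifications with overlap $F^{2k}$ bounds her Holevo information by $h_2((1-F^{2k})/2)$, where $h_2$ is the binary entropy. Therefore
$$
H(X|E)\ge H(X|E,X\oplus Y)\ge(1-\eta)\Bigl[1-h_2\Bigl(\tfrac{1-F^{2k}}2\Bigr)\Bigr]\ge\frac{(1-\eta)F^{4k}}{2\ln2}.
$$
Also $H(X|Y)\le h_2(\eta)=O(k\theta^k)$. Since $\theta<F^4$, we have $H(X|E)>H(X|Y)$ for some $k$. The difference is an achievable key rate per accepted block [20], and blocks are accepted with positive probability. ∎

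**Proof of Lemma 2.** Scale $x$ and $y$ together so that both have norm at most one. Put
$$
\kappa=\langle x\otimes\ell_B+\ell_A\otimes y\rangle,\qquad c=\langle f_A\otimes f_B\rangle>0.
$$
For small real $\epsilon$ and small $\delta>0$, take
$$
\begin{aligned}
x_0&=(f+\epsilon\ell)_A+\delta(I+x/2),&\quad y_0&=(f-\epsilon\ell)_B+\delta(I-y/2),\\
x_1&=(f-\epsilon\ell)_A+\delta(I-x/2),&\quad y_1&=(f+\epsilon\ell)_B+\delta(I+y/2).
\end{aligned}
$$
At $\delta=0$, all four $p_{ij}$ equal $c$, by (3) and (4). Moreover,
$$
p_{01}+p_{10}-p_{00}-p_{11}=\langle(x_0-x_1)\otimes(y_1-y_0)\rangle=2\epsilon\kappa\delta+O(\delta^2).
$$
Hence
$$
\frac{p_{01}p_{10}}{p_{00}p_{11}}=1+\frac{2\epsilon\kappa}{c}\,\delta+O(\delta^2). \tag{A1}
$$

To bound $F$, write $\sigma(x_i\otimes y_i)$ in blocks on $\mathcal E_0\oplus\mathcal E_0^\perp$ and factor it:
$$
\begin{pmatrix}P_i&Q_i\\Q_i^\dagger&R_i\end{pmatrix}=S_iS_i^\dagger,\qquad
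S_i=\begin{pmatrix}P_i^{1/2}&0\\Q_i^\dagger P_i^{-1/2}&(R_i-Q_i^\dagger P_i^{-1}Q_i)^{1/2}\end{pmatrix}.
$$
At $\delta=0$ the two states coincide by (4), and their support is exactly $\mathcal E_0$. So the first block columns of $S_0$ and $S_1$ differ by $O(\delta)$.

We have $Q_i=O(\delta)$ and $R_i=\delta\,\tau_i(\epsilon)+O(\delta^2)$, where
$$
\tau_0(\epsilon)=\Pi\,\sigma\bigl((I+x/2)\otimes(f-\epsilon\ell)_B+(f+\epsilon\ell)_A\otimes(I-y/2)\bigr)\,\Pi
$$
and $\tau_1$ is obtained by reversing the signs of $x$, $y$ and $\epsilon$. For fixed $\epsilon$, continuity of the square root gives
$$
\|S_0-S_1\|_2^2=\delta\,\bigl\|\sqrt{\tau_0(\epsilon)}-\sqrt{\tau_1(\epsilon)}\bigr\|_2^2+o(\delta).
$$

By (5), $\tau_0(0)=\tau_1(0)$. The support of $\tau_i(\epsilon)$ does not depend on $\epsilon$ while $f\pm\epsilon\ell>0$. The two square roots are therefore smooth in $\epsilon$ and differ by $O(\epsilon)$. By Uhlmann's theorem,
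$$
F\ge\frac{\operatorname{Re}\operatorname{Tr}S_0^\dagger S_1}{\sqrt{p_{00}p_{11}}}\ge1-\frac{\|S_0-S_1\|_2^2}{2\sqrt{p_{00}p_{11}}}\ge1-C\epsilon^2\delta-o(\delta),
$$
with $C$ independent of small $\epsilon$.

Fix a small $\epsilon$, of sign opposite to $\kappa$, such that $2\epsilon\kappa/c<-4C\epsilon^2$. Comparing with (A1) gives (1) for small $\delta$. ∎

**Example.** Up to normalization, Horodecki's state with parameter $0<b<1$ is given by orthonormal vectors $e_0,\dots,e_4$ and
$$
\Psi|0,j\rangle=e_{j+1}\quad(j=0,\dots,3),\qquad \Psi|1,1\rangle=e_1,\qquad\Psi|1,2\rangle=e_2,
$$
$$
\Psi|1,0\rangle=\sqrt{\tfrac{1+b}{2b}}\,e_0,\qquad\Psi|1,3\rangle=e_3+\sqrt{\tfrac{1-b}{2b}}\,e_0 .
$$
The vectors $(a_0,a_1)=(|1\rangle,|0\rangle)$ and $(b_0,b_1)=(|1\rangle,|2\rangle)$ form a tight cross with $\ell=\operatorname{diag}(1,-1)$. Here $\mathcal E_0=\operatorname{span}\{e_1,e_2,e_3\}$.

Let $\gamma=\sqrt{(1-b)/(1+b)}$ and $v=|3\rangle-\gamma|0\rangle$. Take $f=I$, $x=0$ and $y=|0\rangle\langle v|+|v\rangle\langle0|$. Since $a_0v=e_3$ and $a_1|0\rangle=e_1$ lie in $\mathcal E_0$, the first condition in (5) holds. The second holds because $\langle\ell_A\otimes y\rangle=2\gamma$.

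## Appendix B: Reduction to a regular qubit

Appendices B–D prove the following statement. Theorem 1 follows by calling the party with the larger local rank Bob.

**Proposition.** *Let $\rho$ be PPT, let $n$ be Bob's local rank, and suppose that $\rho$ and $\rho^\Gamma$ have rank at most $n+1$. If $\rho$ fails the test, then it is separable.*

We use induction on $n$. If $n\le2$, Alice's local rank is at most $\operatorname{rank}\rho\le3$ [10], so $\rho$ is separable [8]. From now on $n\ge3$. We restrict $\mathcal B$ to the support of Bob's marginal, so that $\dim\mathcal B=n$ and $\mathcal Ab\neq0$ for $b\ne0$.

Define $M_a:\mathcal B\to\mathcal E$ by $M_ab=ab$. Factoring $\rho^\Gamma$, with the transpose taken on Alice's side, gives maps $N_a:\mathcal B\to\mathcal E'$. They are antilinear in $a$, we have $\dim\mathcal E'\le n+1$, and
$$
N_a^\dagger N_{a'}=M_{a'}^\dagger M_a. \tag{B1}
$$
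If $ab=0$, then $N_ab=0$, so $M_a^\dagger M_{a'}b=N_{a'}^\dagger N_ab=0$ for every $a'$. That is,
$$
ab=0\quad\Longrightarrow\quad\mathcal Ab\perp a\mathcal B. \tag{B2}
$$

**Splitting off a product state.** Suppose that $\dim\mathcal Ab=1$ for some $b$. Write $ab=\alpha(a)e$, with $e$ a unit vector. By (B2), $e\perp a\mathcal B$ whenever $\alpha(a)=0$. Hence $\langle e,ab'\rangle=\alpha(a)\xi(b')$ for a linear functional $\xi$ with $\xi(b)=1$.

Let $Rb'=b'-\xi(b')b$. Then $a(Rb')$ is the component of $ab'$ orthogonal to $e$, so
$$
\rho=\rho'+\alpha^\dagger\alpha\otimes\xi^\dagger\xi,\qquad\rho'=(I\otimes R)^\dagger\rho\,(I\otimes R).
$$
This is a direct sum of forms with respect to $\mathcal B=\ker\xi\oplus\mathbb Cb$. Passing to $\rho'$ therefore lowers Bob's local rank and both entries of the birank by one. Being a locally filtered version of $\rho$, the state $\rho'$ is PPT and fails the test. By induction it is separable, and so is $\rho$.

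**The remaining case.** Now assume that $\dim\mathcal Ab\ge2$ for all $b\neq0$. Let $\Sigma$ be the algebraic cone of those $a$ for which $M_a$ is not injective. We claim that it has codimension at least two.

Otherwise, choose a component of codimension at most one, and a smooth point of it near which $M_a$ has constant rank along the component. There the kernel has a nonzero holomorphic section $b(a)$. Differentiating $a\,b(a)=0$ in a tangent direction $a'$ gives $a'b\in a\mathcal B$. By (B2), $a'b=0$. The tangent space has codimension at most one, so $\dim\mathcal Ab\le1$, a contradiction.

Call a two-dimensional subspace $V\subseteq\mathcal A$ *regular* if $M_a$ is injective for every nonzero $a\in V$. By the claim, the regular subspaces form a nonempty open set.

## Appendix C: The state on a regular qubit

Fix a regular $V$. Then $\dim V\mathcal B>n$, since otherwise the determinant of $M_a:\mathcal B\to V\mathcal B$ would vanish at some nonzero $a\in V$. Hence $V\mathcal B=\mathcal E$ has dimension $n+1$.

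Let $\mathcal P_k$ be the polynomials in $z$ of degree at most $k$. By Kronecker's canonical form [21], an $(n+1)\times n$ pencil that is injective at every point is equivalent to the multiplication map
$$
\mathcal P_1\times\mathcal P_{n-1}\to\mathcal P_n .
$$
We identify $V$, $\mathcal B$ and $\mathcal E$ with these spaces and put $a_0=1$, $a_1=z$. We regard elements of $\mathcal P_k$ as binary forms, with $k$ roots on the Riemann sphere. A change of basis in $V$ acts on the roots by a Möbius transformation.

We identify the operator $|q\rangle\langle q'|$ with the polynomial $q\,\overline{q'}$ in $z$ and $\bar z$. Hermitian operators become real-valued polynomials, and positive operators become sums of terms $|q|^2$. In this notation $\sigma(x\otimes y)=xy$. The trace on $\mathcal E$ becomes a functional $\omega$, with $\omega(|q|^2)=\|q\|^2$. We write $y(z_j)$ for $y(z_j,\bar z_j)$.

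**Lemma 3.** *In a suitable coordinate there are distinct points $z_0,\dots,z_n\in\mathbb C$ and weights $w_j>0$ such that $\|q\|^2=\sum_jw_j|q(z_j)|^2$ for all $q\in\mathcal P_n$.*

*Proof.* **Step 1: a tight cross exists.** Let $\mathcal U=\{q+\bar zq':q,q'\in\mathcal P_{n-1}\}$. By (B1),
$$
\omega(|q+\bar zq'|^2)=\|N_{a_0}q+N_{a_1}q'\|^2. \tag{C1}
$$
So $u\mapsto\omega(|u|^2)$ is a positive semidefinite form on $\mathcal U$ of rank at most $n+1$.

Consider products $\ell r\in\mathcal U$, where $\ell\in\operatorname{span}\{1,z,\bar z,|z|^2\}$ and $r\in\mathcal P_{n-2}$. Requiring $\ell r$ to be a null vector of (C1) imposes at most $n+1$ bilinear equations on $\mathbb P^3\times\mathbb P^{n-2}$. This variety has dimension $n+1$, so there is a solution.

For this solution, $\omega(\ell g|r|^2)=0$ for all $g\in\operatorname{span}\{1,z,\bar z,|z|^2\}$. By conjugation the same holds for $\bar\ell$. Taking a nonzero real or imaginary part, we may assume that $\ell$ is Hermitian. It is indefinite, for otherwise $\ell^2|r|^2$ would be a nonzero positive operator of trace zero. The zero set of $\ell$ is therefore a circle on the sphere.

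Fix this $\ell$. The form $\mu(r)=\omega(\ell^2|r|^2)$ on $\mathcal P_{n-2}$ is positive semidefinite and has a nonzero kernel $\mathcal K$. By the Cauchy–Schwarz inequality for (C1), every nonzero $r\in\mathcal K$ gives a tight cross with $b_0=r$ and $b_1=zr$.

**Step 2: some $r\in\mathcal K$ has only simple roots.** Suppose that a nonzero $r\in\mathcal K$ has a multiple root. Move it to zero and write $r=z^2r'$. For $\gamma>0$, put $t=\gamma|z|^2$ and
$$
f=1+t,\qquad h=|r'|^2(2-t+2t^2),\qquad fh=|r'|^2(2+t+t^2+2t^3).
$$
The operator $fh$ is positive definite on $r'\mathcal P_3$, and $\ell h$ is supported on that subspace. For small $\epsilon>0$, the operators
$$
x_0=f+\epsilon\ell,\quad x_1=f-\epsilon\ell,\quad y_0=x_1h,\quad y_1=x_0h
$$
are therefore positive. They give $F=1$ and $p_{00}=p_{11}>0$, and
$$
p_{01}+p_{10}-2p_{00}=4\epsilon^2\omega(\ell^2h)=4\epsilon^2\bigl[2\mu(r')-\gamma\mu(zr')\bigr].
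$$
If this were negative, (1) would hold by the inequality of arithmetic and geometric means. Since $\gamma$ is arbitrary, $\mu(zr')=0$.

Thus $(z-\zeta)zr'\in\mathcal K$ for every $\zeta$. A generic $\zeta$ increases the number of distinct roots. Repeating this makes all roots simple.

**Step 3: only the values at the roots matter.** Let $r\in\mathcal K$ have distinct roots $\zeta_1,\dots,\zeta_{n-2}$. Choose the coordinate so that they are finite and $\ell=1-|z|^2$.

For this cross, $\mathcal E_0=r\mathcal P_2$. An operator $X$ on $\mathcal E$ satisfies $\Pi X\Pi=0$ exactly when $X(\zeta_j,\bar\zeta_k)=0$ for all $j,k$. Apply Lemma 2 with $x=0$. For Hermitian $y$, it shows that $\omega(\ell y)=0$ whenever some $f>0$ satisfies
$$
f(\zeta_j,\bar\zeta_k)\,y(\zeta_j,\bar\zeta_k)=0\qquad\text{for all }j,k.
$$

In particular, $\omega(\ell y)$ depends only on the Hermitian matrix $[y(\zeta_j,\bar\zeta_k)]$, which can be prescribed freely by interpolation. For $j\ne k$, the choice $f=|z-\zeta_j|^2+|z-\zeta_k|^2$ is positive definite and has $f(\zeta_j,\bar\zeta_k)=0$. So $\omega(\ell y)$ does not depend on the off-diagonal entries. There are therefore real numbers $c_j$ with
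$$
\omega(\ell y)=\sum_jc_j\,y(\zeta_j)\qquad\text{for all operators }y\text{ on }\mathcal B. \tag{C2}
$$

It follows that $\mu(q)=\sum_jc_j\ell(\zeta_j)|q(\zeta_j)|^2$. Any roots of $r$ on the circle can thus be moved off it without leaving $\mathcal K$. Do so, keeping the roots distinct and finite, and derive (C2) again. We may now assume that every $\ell(\zeta_j)\ne0$.

**Step 4: the remainder lives on the circle.** Put
$$
\nu_j=c_j/\ell(\zeta_j),\qquad\omega'(X)=\omega(X)-\sum_j\nu_jX(\zeta_j).
$$
By (C2), $\omega'$ vanishes on multiples of $1-|z|^2$. Its matrix $[\omega'(z^j\bar z^k)]_{j,k=0}^n$ is therefore Toeplitz.

For $u=q+\bar zq'$, let $v=zq+q'\in\mathcal P_n$. Since $|u|^2-|v|^2=\ell\,(|q|^2-|q'|^2)$, we get
$$
\omega(|u|^2)=\omega'(|v|^2)+\sum_j\nu_j|u(\zeta_j)|^2 .
$$
Here $v$ and the values $u(\zeta_j)$ can be chosen independently. Indeed, adding an element of $\ell\,\mathcal P_{n-2}$ to $u$ leaves $v$ unchanged and shifts these values arbitrarily.

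By (C1), it follows that $\omega'$ is positive semidefinite, that $\nu_j\ge0$, and that
$$
\operatorname{rank}\omega'+\#\{j:\nu_j>0\}\le n+1 .
$$
The Carathéodory–Fejér theorem says that a positive semidefinite Toeplitz matrix of rank $k$ is the moment matrix of a positive measure on $k$ points of the unit circle [22]. So $\omega$ is a positive combination of at most $n+1$ point evaluations. It is positive definite on $\mathcal P_n$, so exactly $n+1$ distinct points occur. ∎

## Appendix D: Extending the decomposition

Use Lemma 3 to identify $\mathcal E$ isometrically with $\mathbb C^{n+1}$, by $q\mapsto(\sqrt{w_j}\,q(z_j))_j$. Put $Z=\operatorname{diag}(z_j)$ and $\beta=M_{a_0}$, so that $M_{a_1}=Z\beta$. By Lagrange interpolation, the range of $\beta$ is $\lambda^\perp$, where
$$
\bar\lambda_j=\frac1{\sqrt{w_j}\,\prod_{i\ne j}(z_j-z_i)} .
$$

It suffices to show that, for every $a\in\mathcal A$,
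$$
M_a=D_a\beta\quad\text{with }D_a\text{ diagonal}. \tag{D1}
$$
Each coordinate of $ab$ is then a linear functional of $a$ times a linear functional of $b$, so $\rho=\Psi^\dagger\Psi$ is a sum of $n+1$ product states. There are two cases.

### Case 1: for some regular $V$, the points are not on one circle

Fix such a $V$ and any $a\in\mathcal A$.

**What the partial transpose gives.** By (B1), the pair $(N_{a_0},N_{a_1})$ has the same Gram matrix as $(\beta,\bar Z\beta)$. The ranges of $\beta$ and $\bar Z\beta$ span $\mathbb C^{n+1}$, because $\lambda$ is not an eigenvector of $Z$. Since $\dim\mathcal E'\le n+1$, we may take $\mathcal E'=\mathbb C^{n+1}$, $N_{a_0}=\beta$ and $N_{a_1}=\bar Z\beta$. Now (B1) gives
$$
N_a^\dagger\beta=\beta^\dagger M_a,\qquad N_a^\dagger\bar Z\beta=\beta^\dagger\bar ZM_a .
$$

Define a matrix $W$ on $\lambda^\perp$ by $W\beta=M_a$, and choose $W\lambda$ so that $\beta^\dagger W\lambda=N_a^\dagger\lambda$. The first equation gives $\beta^\dagger W=N_a^\dagger$. The second then says that the compression of $W\bar Z-\bar ZW$ to $\lambda^\perp$ is zero.

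This commutator thus has the form $\lambda u^\dagger+v\lambda^\dagger$. Its diagonal vanishes, so there are numbers $s_j$ with
$$
W_{jk}=\lambda_j\bar\lambda_k\,\frac{s_k-s_j}{\bar z_k-\bar z_j}\qquad(j\ne k). \tag{D2}
$$

**What failing the test gives.** Let $T$ be a set of three indices. Let $\ell$ define the circle through the corresponding points, and let $r=\prod_{i\notin T}(z-z_i)$. Then $b_0=r$ and $b_1=zr$ give a tight cross, since $\ell|r|^2$ vanishes at all $n+1$ points. Its projector $\Pi$ keeps the coordinates outside $T$.

Take $x=|a\rangle\langle a|$. Let $f>0$ have all $f(z_j,\bar z_k)\ne0$; such $f$ are dense in the positive cone. Put $G(f)=\sigma(x\otimes f_B)$. We have
$$
\sigma(f_A\otimes y)_{jk}=\sqrt{w_jw_k}\;f(z_j,\bar z_k)\,y(z_j,\bar z_k).
$$
By interpolation, some Hermitian $y$ makes this equal to $G(f)_{jk}$ for all $j,k\notin T$. Since $\rho$ fails the test, Lemma 2 gives
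$$
\sum_{j\notin T}\frac{\ell(z_j)}{f(z_j)}\,G(f)_{jj}=-\langle x\otimes\ell_B\rangle .
$$

The right side does not depend on $f$. Fix $j\notin T$ with $\ell(z_j)\neq0$, and let $f\to|z-z_j|^2$. All other terms stay bounded, so $G(f)_{jj}\to0$. This means that
$$
(M_ab)_j=0\qquad\text{for }b=(z-z_j)\,r. \tag{D3}
$$

**Combining the two.** Let $Q$ index four points that are not on one circle. For each $j\in Q$, apply (D3) with $T=Q\setminus\{j\}$ and substitute (D2). We obtain
$$
\sum_{k\in Q\setminus\{j\}}L_{jk}(s_k-s_j)=0,\qquad
L_{jk}=\frac{(z_k-z_j)^2}{(\bar z_k-\bar z_j)\,\Delta_k},\qquad
\Delta_k=\prod_{i\in Q\setminus\{k\}}(z_k-z_i).
$$
Complete $L$ to a $4\times4$ matrix with zero row sums, so that $Ls=0$ on $Q$.

The kernel of $L$ contains the constant vector. It also contains $(\bar z_k)_{k\in Q}$, because $\sum_{k\in Q}q(z_k)/\Delta_k=0$ for every quadratic $q$. For distinct $i,j,k$ we have
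$$
L_{ij}L_{jk}L_{ki}=-L_{ji}L_{kj}L_{ik}\ne0,
$$
which is impossible for a matrix of rank at most one. So these two vectors span the kernel, and $s_k$ is an affine function of $\bar z_k$ on $Q$.

Every triple of indices lies in some such $Q$. Hence $s_k=\gamma\bar z_k+\gamma'$ for all $k$, with fixed $\gamma$ and $\gamma'$. By (D2), $W-\gamma\lambda\lambda^\dagger$ is diagonal. Since $\lambda^\dagger\beta=0$, this proves (D1).

### Case 2: for every regular $V$, the points are on one circle

Fix a regular $V$, and choose the coordinate so that all $|z_j|=1$. Let $b_{jk}=\prod_{i\ne j,k}(z-z_i)$. These polynomials span $\mathcal B$, and $\beta b_{jk}$ is supported exactly on $\{j,k\}$.

Fix $a\in\mathcal A$. For small complex $\epsilon$, the vectors $a_0^\epsilon=a_0+\epsilon a$ and $a_1^\epsilon=a_1$ span a regular subspace. On Hermitian $2\times2$ matrices, define
$$
\Phi_\epsilon(g)=\sum_{i,k}g_{ik}\,M_{a_k^\epsilon}^\dagger M_{a_i^\epsilon}.
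$$
In particular, $\Phi_0(g)=\beta^\dagger\operatorname{diag}(g(z_j))\,\beta$.

The kernel of $\Phi_0$ is spanned by $1-|z|^2$. Indeed, evaluating $\Phi_0(g)=0$ on $b_{jk}$ gives
$$
g(z_j)/|\lambda_j|^2+g(z_k)/|\lambda_k|^2=0
$$
for every pair, and hence $g(z_j)=0$ for every $j$.

By the assumption of this case, each $\Phi_\epsilon$ has a unit kernel vector $g_\epsilon$. Then $(\Phi_\epsilon-\Phi_0)(g_\epsilon)/|\epsilon|$ lies in the range of $\Phi_0$. Let $\epsilon\to0$ along the positive real and positive imaginary axes. Along subsequences, $g_\epsilon$ tends to a nonzero multiple of $\operatorname{diag}(1,-1)$.

In the limit we find that $\beta^\dagger M_a+M_a^\dagger\beta$ and $i(\beta^\dagger M_a-M_a^\dagger\beta)$ lie in the range of $\Phi_0$. Perturbing $a_1$ instead gives the same conclusion with $Z\beta$ in place of $\beta$. Thus there are diagonal matrices $D$ and $D'$ with
$$
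\beta^\dagger M_a=\beta^\dagger D\beta,\qquad\beta^\dagger\bar ZM_a=\beta^\dagger D'\beta .
$$

The first equation gives $M_a=D\beta+\lambda\xi$ for some linear functional $\xi$ on $\mathcal B$. The second becomes
$$
(\beta^\dagger\bar Z\lambda)\,\xi=\beta^\dagger(D'-\bar ZD)\beta .
$$
Take its matrix element between $b_{jk}$ and $b_{j'k'}$, for disjoint pairs of indices. The right side vanishes. On the left, $\langle\beta b_{jk},\bar Z\lambda\rangle\ne0$, because $\beta b_{jk}\perp\lambda$ and $z_j\neq z_k$. Hence $\xi(b_{j'k'})=0$.

Since $n+1\ge4$, every pair is disjoint from some other pair. So $\xi=0$, which is (D1). This proves the Proposition and Theorem 1. ∎

## Appendix E: Classical distributions

**Proof of Theorem 3.** Assume (6). Order Alice's alphabet, and let $\hat a(b)$ be the smallest maximizer of $p(\cdot,b)$. This is an optimal guess for Bob.

Suppose that $(a,b)$ and $(a',b')$ lie in the support and have the same value of $e$, with $a=\hat a(b)<a'=\hat a(b')$. Then $p(a,b)\ge p(a',b)$ and $p(a',b')>p(a,b')$, contradicting (6). So on the event $A=\hat a(B)$, Eve's symbol determines $A$. Her optimal probability of guessing $A$ is therefore at least Bob's.

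Condition (6) is preserved by taking independent copies. It is also preserved by multiplying $p(a,b)$ by $f(a)g(b)$ with $f,g\ge0$, and hence by conditioning on a public transcript.

Now let Alice send a Slepian–Wolf message of rate $H(A|B)+\eta$ about $N$ copies [23]. Bob recovers $A^N$ with probability tending to one. Applying the guessing bound to each value of the message shows that Eve does too. Fano's inequality gives $H(A|E)\le H(A|B)+\eta$, for every $\eta>0$.

Thus $H(A|E)\le H(A|B)$ for every distribution with deterministic $E$ that satisfies (6). This includes any number of copies of $P$ conditioned on any transcript. Since (6) is symmetric in Alice and Bob, $K_{\rm PD}(P)=0$.

Conversely, suppose that (6) fails. Then $a\ne a'$ and $b\ne b'$. Alice announces whether her $2k$ symbols form one of the strings $(aa')^k$ and $(a'a)^k$. Bob does the same with $(bb')^k$ and $(b'b)^k$. If either rejects, both publish their symbols, and the block contributes zero.

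If both accept, each string carries one bit. These bits differ with probability $\eta_k\to0$. When they agree, they are uniform and independent of Eve's symbols. The entropy difference on acceptance is therefore at least $1-\eta_k-h_2(\eta_k)$, which is positive for large $k$. ∎

**Proof of Corollary 4.** The operators used for (2) in Section II are diagonal, so the protocol of Lemma 1 is classical and $K(P)>0$. Condition (6) reads $m_{b+1}^2\le m_bm_{b+2}$, which holds. Hence $K_{\rm PD}(P)=0$.

The one-way key rate vanishes if Eve can produce a variable that has the same joint distribution with the sender's symbol as the receiver's symbol does [24]. She can do so in both directions.

- To imitate Alice, she outputs $1$ with probability $1,0,1,\frac12,\frac34$ for $e=0,1,2,3,4$ respectively, and $0$ otherwise.
- To imitate Bob, she outputs $0$ if $e=1$ and $1$ if $e=2$. Otherwise she outputs $2$ or $3$, with probabilities $\frac13$ and $\frac23$.

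Finally, let $P$ be any unambiguous distribution with binary $A$, and let $\rho$ be its quantum lift. An off-diagonal entry of $\rho^\Gamma$ joins $(0,b')$ to $(1,b)$ exactly when $(0,b)$ and $(1,b')$ lie in the support and have the same value of $e$. By unambiguity these pairs are disjoint. Each $2\times2$ block is positive semidefinite exactly when the corresponding inequality (6) holds.

So $K_{\rm PD}(P)=0$ implies that $\rho$ is PPT. If Bob has at most three symbols, $\rho$ is then separable [8]. Theorem 1 of [6], which states that $K(P)\le K(\rho)$ for unambiguous $P$, gives $K(P)=0$. ∎
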